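# Fairness-aware Classification: The Price of Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to learn a fair classifier is to restrict its real-valued scores by a convex constraint, chosen so that every feasible score has risk difference at most $\tau$ in absolute value. Previous work designs or criticizes particular constraints. We ask how much accuracy the best possible constraint must lose, and we find a threshold. Consider $n$ individuals in two equal groups, a small $\tau$, and $N$ fair labelings that one constraint has to accommodate. If $\ln N\ll\tau n$, some polytope accommodates all of them with vanishing error. If $\tau n\ll\ln N\ll n$, the optimal worst-case error tends to exactly $1/4$, and to $1/2$ for strictly feasible constraints. We also determine the limit for exponentially large $N$, and show that linear classifiers undergo the same transition at dimension $\tau n$. The lower bounds follow from a structure theorem: every convex constraint that guarantees fairness ties individuals together in pairs, apart from a set on which its classifiers have VC dimension at most $2\tau n$.

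## 1 Introduction

In-processing methods for fair classification minimize a loss subject to a fairness constraint. Demographic parity is not convex in the scores, so it is usually replaced by a convex proxy (Zafar et al. 2017). Zhang, Wu, and Wu (2018) asked more of the proxy: satisfying it should *guarantee* that the true risk difference lies in $[-\tau,\tau]$. Their constraint-free criterion says when the whole score space has this property. For the remaining cases, they cut the space down with a convex and a concave surrogate.

Later results are mostly negative. Many relaxations admit very unfair classifiers (Lohaus, Perrot, and von Luxburg 2020), some produce degenerate solutions (Bendekgey and Sudderth 2021), and the set of all exactly fair predictors is generally not convex (De Lara et al. 2024). These results do not decide whether the goal of Zhang, Wu, and Wu is attainable. A guarantee needs only a convex *subset* of the approximately fair scores, and that subset need not come from a surrogate function.

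In this paper, we optimize over all such subsets and call the error that remains the *price of convexity*. We first describe the structure of every convex constraint that guarantees fairness, using a higher-dimensional Sylvester–Gallai theorem. We then construct constraints that lose almost nothing on families of classifiers small enough to escape this obstruction. For equal groups the two results meet, which locates the threshold and gives the exact limiting price on each side of it.

## 2 The Convex Constraint Framework

### 2.1 Safe Constraints

The data consist of $n$ individuals with distinct feature vectors. They form two groups of sizes $n_+$ and $n_-$, and $m=\min(n_+,n_-)\ge1$. A classifier or labeling is a vector $f\in\{\pm1\}^n$. We write $\operatorname{Ham}$ for Hamming distance and $\operatorname{err}(f,y)=\operatorname{Ham}(f,y)/n$.

The risk difference is the difference between the two acceptance rates:
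$$\mathbb{RD}(f)=\sum_i w_if_i,$$
where $w_i=1/(2n_+)$ in the first group and $w_i=-1/(2n_-)$ in the second. We call $f$ *$\tau$-fair* if $|\mathbb{RD}(f)|\le\tau$, where $0<\tau\le1$.

**Definition 1.** A set of scores $K\subseteq\mathbb R^n$ *admits* the classifiers
$$\mathcal C(K)=\{\operatorname{sign}(h):h\in K,\ h_i\ne0\text{ for all }i\}.$$
It is *$\tau$-safe* if it is convex, admits at least one classifier, and admits only $\tau$-fair classifiers. It is *strictly feasible* if it has an interior point in $\mathbb R^n$.

As in the formulas of Zhang, Wu, and Wu, scores are assumed to avoid the decision boundary. Intersections and projections preserve convexity, so the definition covers convex hypothesis spaces and constraints with auxiliary variables.

### 2.2 The Price of Convexity

Constraints for demographic parity are computed without the labels, so one constraint has to serve many possible labelings. We allow its designer to know a family containing the true labeling. All members of the family are fair, so the exact non-convex constraint would incur no error.

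**Problem Formulation 1.** For a family $\mathcal F$ of $\tau$-fair labelings, the price of convexity is
$$\Pi_\tau(\mathcal F)=\min_{K\ \tau\text{-safe}}\ \max_{y\in\mathcal F}\ \min_{f\in\mathcal C(K)}\operatorname{err}(f,y).$$
Let $\Pi_\tau(N)$ be its maximum over families with $|\mathcal F|\le N$. Define $\Pi^\circ_\tau\ge\Pi_\tau$ in the same way, with $K$ strictly feasible.

A lower bound on the price holds whatever objective is minimized over $K$. Our limits are taken in the regime
$$n\to\infty,\qquad \liminf m/n>0,\qquad \tau\to0,\qquad \tau n/\ln n\to\infty, \tag{1}$$
in which $\tau$ may decrease arbitrarily slowly.

Let $H$ be the binary entropy in bits. For $0\le\rho\le1/2$, let $D(\rho)\in[1/4,1/2]$ solve
$$H(2D)=1-2\rho .$$
For $\rho>1/2$, put $D(\rho)=1/2$. In particular, $D(0)=1/4$.

**Theorem 1.** Assume (1).

(a) If $\ln N=o(\tau n)$, then $\Pi_\tau(N)\le\Pi^\circ_\tau(N)\to0$.

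(b) If $\ln N/(\tau n)\to\infty$, then $\Pi^\circ_\tau(N)\to1/2$. If moreover $\ln N/(\tau n\ln^2(1/\tau))\to\infty$, then $\liminf\Pi_\tau(N)\ge1/4$.

(c) If $n_+=n_-$, $\ln N/(\tau n)\to\infty$, and $(\log_2N)/n\to\rho\in[0,1]$, then $\Pi_\tau(N)\to D(\rho)$.

For equal groups, the limiting prices are as follows.

| Size of the family | All convex constraints | Strictly feasible constraints |
|---|---|---|
| $\ln N\ll\tau n$ | $0$ | $0$ |
| $\tau n\ll\ln N\ll n$ | $1/4$ | $1/2$ |
| $\log_2N\sim\rho n$, $\rho>0$ | $D(\rho)$ | $1/2$ |

The next two sections present the two ingredients. The theorems are proved in the appendix.

## 3 A Structural Criterion

Consider four applicants, two men followed by two women. The scores $(3,-1,1,-3)$ and $(-1,3,-3,1)$ each accept one man and one woman. Their midpoint accepts both men and neither woman. The linear constraint $h_1=h_3,\ h_2=h_4$ prevents this, but it admits only four of the six exactly fair classifiers. We show that tying individuals together in this way is the only means by which a safe constraint can have large VC dimension.

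**Definition 2.** Individuals $i$ and $j$ belong to the same *bundle* of a safe set $K$ if there is $\alpha\ne0$ such that $h_i=\alpha h_j$ for all $h\in K$. In each bundle $b$, fix a representative $r(b)$ and write $h_i=\alpha_ih_{r(b)}$. The *weight* of $b$ is
$$\omega_b=\sum_{i\in b}w_i\operatorname{sign}(\alpha_i).$$
The bundle is *neutral* if $\omega_b=0$. A set of bundles is *shattered* if $\mathcal C(K)$ realizes every sign pattern on their representatives.

On each bundle, the admitted classifiers agree with one fixed pattern or with its negative.

**Theorem 2.** Let $K$ be $\tau$-safe and let $\mathcal S$ be a shattered set of bundles.

(a) If $K$ is strictly feasible, then all bundles are singletons and $\sum_{b\in\mathcal S}|\omega_b|\le\tau$.

(b) In general, $\sum_{b\in\mathcal S}|\omega_b|\le6k^2\tau$, where $k=\max\{1,\lceil\log_2(1/\tau)\rceil\}$.

(c) If $n_+=n_-$ and no bundle in $\mathcal S$ is neutral, then $|\mathcal S|\le2\tau n$.

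For a distribution on a finite feature space, put $w_x=\frac12(P(x|s^+)-P(x|s^-))$. The constraint-free criterion of Zhang, Wu, and Wu then reads $\sum_x|w_x|\le\tau$. Part (a) says that a strictly feasible safe constraint can leave a set of individuals free only if this criterion holds on that set.

The constant in (c) is optimal. Suppose $\tau n=2\ell$ for an integer $\ell\le n/6$. Choose $\ell$ disjoint triples in each group and require the scores in each triple to sum to zero. Match the other individuals across the groups and require equal scores. Each triple contributes $\pm1/n$ to the risk difference, so this constraint is safe. Two members from each triple form a shattered set of size $2\tau n$.

Theorem 2 also gives bounds at a fixed tolerance.

**Corollary 3.** For equal groups, a $\tau$-safe set admits at most $2^{n/2}(1+\sqrt2)^{2\tau n}$ classifiers. If $\tau=0.05$, then for all but a fraction $(n+1)2^{-0.006n}$ of the exactly fair labelings, every admitted classifier has error greater than $7\%$.

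*Proof.* Suppose $z$ individuals lie in non-neutral bundles. Each neutral bundle has at least two members. Sauer's lemma gives, for $0<x\le1$,
$$|\mathcal C(K)|\le2^{(n-z)/2}\sum_{j\le2\tau n}\binom zj\le2^{(n-z)/2}x^{-2\tau n}(1+x)^z.$$
Take $x=\sqrt2-1$. For $\tau=0.05$, the bound is at most $2^{0.628n}$. A Hamming ball of radius $0.07n$ has at most $2^{0.366n}$ points, and there are $\binom n{n/2}\ge2^n/(n+1)$ exactly fair labelings. ∎

## 4 Bounding the Price for Small Families

When the family is small, Theorem 2 is no obstruction. We must still choose scores for its members so that every convex combination is fair, and the example above shows that this can fail for two scores.

**Theorem 4.** For all group sizes, all $N$, and all $\tau\in(0,1]$,
$$\Pi^\circ_\tau(N)\le50\left(\frac{\ln(2Nn)}{\tau m}\right)^{1/6}.$$
The constraint can be taken to be a polytope.

We split the individuals into blocks and slightly modify each classifier so that it meets prescribed acceptance quotas in every block. Its scores grow geometrically from block to block, at a rate specific to that classifier. A convex combination then copies a single classifier on each block, except where several classifiers compete.

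To limit competition, each classifier gives up a few random blocks, on which it votes with much greater weight for a default decision. Once many classifiers have competed, their default blocks cover almost all the blocks that remain.

## 5 Linear Classifiers

The transition also occurs for a standard hypothesis space. Let $x_1,\dots,x_n$ be independent uniform unit vectors in $\mathbb R^d$. Let $\mathcal F_d$ consist of all $\tau$-fair labelings of the form $(\operatorname{sign}\langle v,x_i\rangle)_{i\le n}$. The constraint may use arbitrary scores, including nonlinear ones.

**Theorem 5.** Assume (1) and $\tau^2n\to\infty$.

(a) If $d=o(\tau n)$, then $\Pi^\circ_\tau(\mathcal F_d)\to0$. This holds for every choice of the features.

(b) If $d/(\tau n)\to\infty$ and $d=o(n)$, then $\Pi^\circ_\tau(\mathcal F_d)\to1/2$ in probability. If the groups are equal, then also $\Pi_\tau(\mathcal F_d)\to1/4$ in probability.

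## 6 Related Work

Lohaus, Perrot, and von Luxburg (2020), Bendekgey and Sudderth (2021), and Yao et al. (2024) study the gap between fairness and particular surrogates. Song et al. (2026) characterize Fisher consistency of surrogate penalties, which concerns the minimizer of an objective rather than a whole feasible set. The closest negative result is by De Lara et al. (2024). They show that exact parity generally defines a non-convex set, and suggest strengthening the constraint as one remedy. Theorem 1 gives the cost of the best strengthening, with approximate parity allowed.

Matching is a known route to group fairness. Kim et al. (2025) use it as a constraint and associate a matching with each fair model. The pairs given by Theorem 2 are common to all models in a convex set. For randomized classifiers, parity is a linear constraint (Agarwal et al. 2018), and such classifiers can be approximately derandomized by hashing (Cotter, Narasimhan, and Gupta 2019). Our lower bounds concern deterministic decisions.

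Several ideas in our proofs come from elsewhere. Lawrence (1983) studied the orthants met by a convex set, and Theorem 2(a) is an easy instance of his point of view. Part (b) uses the symmetrization method of Nisan and Szegedy (1994), and a similar squared logarithm appears for sparse polynomials in Knop et al. (2021). Part (c) rests on Hansen (1965) and Bonnice and Edelstein (1967). The ordering of blocks in Theorem 4 resembles the embedding of intersection-closed classes by Rubinstein and Rubinstein (2022).

## 7 Conclusions

We determined the limiting price of convexity for two equal groups, and for unequal groups under strict feasibility. It vanishes below $\ln N\asymp\tau n$ and is at least $1/4$ above it.

Our upper bounds show that a safe set *contains* an accurate classifier. They do not show that minimizing a surrogate loss finds it, and the polytope of Theorem 4 is not an efficient algorithm. Our lower bounds do not cover rules that deliberately place individuals on the decision boundary. For unequal groups without strict feasibility, a factor $\ln^2(1/\tau)$ in the threshold and the exact limiting price remain open.

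## Appendix A: Proof of Theorem 2

Assume $\mathcal S\ne\emptyset$. The projection of $K$ onto the representatives of $\mathcal S$ meets every open orthant. No nonzero linear functional is nonnegative on such a set, so the projection contains $0$ in its interior. Linear maps carry the relative interior of a convex set onto the relative interior of its image. Hence some $z$ in the relative interior of $K$ vanishes on all bundles of $\mathcal S$.

Let $V$ be the direction space of the affine hull of $K$. Let $E\supseteq\mathcal S$ be the set of bundles on which $z$ vanishes. For $b\in E$, define $a_b\in V^*$ by $a_b(v)=v_{r(b)}$.

On $K$ we have $h_{r(b)}=a_b(h-z)$. Thus the $a_b$ are nonzero, because $K$ admits a classifier, and pairwise non-proportional, by the definition of a bundle. Those with $b\in\mathcal S$ are linearly independent, because the projection has interior.

For a subspace $U\subseteq V^*$, put $E_U=\{b\in E:a_b\in U\}$. We claim that
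$$\Big|\sum_{b\in E_U}\omega_b\operatorname{sign}a_b(v)\Big|\le\tau \tag{2}$$
whenever $v\in V$ and $a_b(v)\ne0$ for all $b\in E_U$.

Denote the sum by $G$. Choose $u\in V$ that is annihilated by $U$ and has $a_b(u)\ne0$ for every $b\in E\setminus E_U$. For large $\Gamma$ and then small $\delta>0$, the four points $z+\delta(\pm v\pm\Gamma u)$ lie in $K$ and have no zero coordinate. Their risk differences have the form $G_0\pm G\pm G_1$, with all four sign choices. All lie in $[-\tau,\tau]$, which proves (2).

**(a)** Here $V=\mathbb R^n$, and the bundles are singletons. For $U=\operatorname{span}\{a_b:b\in\mathcal S\}$ we have $E_U=\mathcal S$. Apply (2) with $\operatorname{sign}a_b(v)=\operatorname{sign}\omega_b$.

**(b)** Again let $U=\operatorname{span}\{a_b:b\in\mathcal S\}$. For $b\in E_U$, let $\mathcal S_b\subseteq\mathcal S$ be the support of $a_b$ in this basis. By non-proportionality, $|\mathcal S_b|=1$ exactly when $b\in\mathcal S$.

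Fix $v$ such that all $a_b(v)\ne0$, and $\omega_ba_b(v)\ge0$ for $b\in\mathcal S$. Keep each member of $\mathcal S$ independently with probability $p$, apply (2) to the span of those kept, and take expectations. The polynomial
$$g(p)=\sum_{b\in E_U}\omega_b\operatorname{sign}(a_b(v))\,p^{|\mathcal S_b|}$$
therefore satisfies $|g|\le\tau$ on $[0,1]$. Also $g'(0)=\sum_{b\in\mathcal S}|\omega_b|$.

The absolute values of its coefficients sum to at most $\sum_i|w_i|=1$. So its truncation to degree $k$ is bounded on $[0,1/2]$ by $\tau+2^{-k-1}\le3\tau/2$. By Markov's inequality, a polynomial $P$ of degree at most $k$ satisfies $|P'|\le4k^2\max|P|$ on an interval of length $1/2$. Hence $g'(0)\le6k^2\tau$.

**(c)** We use the following theorem of Bonnice and Edelstein (1967); see also Geelen and Kroeker (2022, Corollary 1.1).

> If finitely many nonzero, pairwise non-proportional real vectors span a space of dimension $2\ell-1$, then some $\ell$ of them are linearly independent and span a subspace containing none of the others.

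Take $\ell=\lceil|\mathcal S|/2\rceil$. Apply the theorem to those $a_b$, with $b\in E$ non-neutral, that lie in the span of $2\ell-1$ chosen members of $\mathcal S$. It gives a subspace $U$ such that $E_U$ contains exactly $\ell$ non-neutral bundles, whose functionals are independent.

Choose $v$ so that these $\ell$ terms in (2) are positive. For equal groups every $\omega_b$ is a multiple of $1/n$, so $\ell/n\le\tau$. Thus $|\mathcal S|\le2\tau n$. ∎

## Appendix B: Proof of Theorem 4

Let the family be $y_1,\dots,y_N$. Put $L=\ln(2Nn)$ and $x=(400L/(\tau m))^{1/6}$. The claim is trivial if $x>1$. Otherwise, put $\varepsilon=1/\lfloor1/x\rfloor\in[x,2x]$, so that
$$400L\le\varepsilon^6\tau m. \tag{3}$$
Since $18\cdot400^{1/6}<50$, it suffices to achieve error $9\varepsilon$.

**Step 1: Types.** Put $\tau'=\max(\tau-\varepsilon,0)$. A *type* is a pair $(q_+,q_-)$ of multiples of $\varepsilon$ in $[0,1]$ with $|q_+-q_-|\le\tau'$. Number the types $1,\dots,T$, where $T\le4/\varepsilon^2$.

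The two acceptance rates of $y_c$ are within $3\varepsilon$ of some type $\theta(c)$. To find it, round both rates down. Then decrease the larger by $2\varepsilon$, stopping early if they become equal.

**Step 2: Quotas.** Put $B=\lfloor\varepsilon^2m\rfloor\ge\varepsilon^2m/2$. Order each group $s\in\{+,-\}$ at random and set $P^s_j=\lfloor jn_s/B\rfloor$. For $1\le j\le B$, block $j$ consists of positions $P^s_{j-1}+1,\dots,P^s_j$ from both groups. The *quota* of type $q$ for group $s$ in block $j$ is
$$\lfloor q_sP^s_j\rfloor-\lfloor q_sP^s_{j-1}\rfloor .$$
Writing $\ell_j=P^s_j-P^s_{j-1}$, the quota lies in $[0,\ell_j]$ and is within $1$ of $q_s\ell_j$.

Fix $c$ and $s$. Let $p$ be the acceptance rate of $y_c$ in group $s$, and let $k_j$ be the number it accepts from that group in block $j$. Put $\Xi=\sum_j|k_j-p\ell_j|$. Each $k_j$ is hypergeometric with variance at most $\ell_j/4$, so
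$$\mathbb E\,\Xi\le\tfrac12\sqrt{Bn_s}\le\varepsilon n_s/2.$$
A transposition changes $\Xi$ by at most $2$. Azuma's inequality and (3) give
$$\Pr(\Xi>\varepsilon n_s)\le e^{-\varepsilon^2n_s/32}<1/(2N).$$

Fix orders for which $\Xi\le\varepsilon n_s$ for all $c$ and $s$. Changing at most $\Xi+3\varepsilon n_s+B\le5\varepsilon n_s$ decisions in each group turns $y_c$ into a classifier $y'_c$ that meets all quotas of $\theta(c)$ exactly.

**Step 3: Defaults.** Put $t=\lceil4L/\varepsilon\rceil+1\le6L/\varepsilon$. There are sets $A_1,\dots,A_N\subseteq\{1,\dots,B\}$ with two properties:

- (i) $|A_c|\le2\varepsilon B$ for every $c$.
- (ii) There are no distinct $c_1,\dots,c_t$ and blocks $j_1<\dots<j_t$ such that $j_b\notin A_{c_a}$ whenever $a<b$.

Indeed, put each block in each set independently with probability $\varepsilon$. Property (i) fails with probability at most $Ne^{-\varepsilon B/3}<1/2$. Property (ii) fails with probability at most
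$$(NB)^t(1-\varepsilon)^{t(t-1)/2}\le e^{-tL}<1/2.$$

For each type $\theta$, fix a default classifier $\sigma_\theta$ that meets its quotas. Let $g_c$ equal $\sigma_{\theta(c)}$ on the blocks in $A_c$, and $y'_c$ elsewhere. Then $g_c$ meets the quotas of $\theta(c)$. Each block has at most $n/B+2\le2n/B$ members, so $\operatorname{err}(g_c,y_c)\le9\varepsilon$.

**Step 4: Scores.** Put $R=(2N)^3$ and $\Lambda=2(N+1)B$. Define
$$e_c(j)=\Lambda\theta(c)j+r_c(j),\qquad r_c(j)=\begin{cases}cj,&j\notin A_c,\\(N+1)j,&j\in A_c.\end{cases}$$
Let $h^c$ equal $R^{e_c(j)}g_c$ on block $j$, and set
$$K=\operatorname{conv}\{h^1,\dots,h^N\}+[-1,1]^n.$$
This polytope is strictly feasible and admits every $g_c$. It remains to show that it is safe.

Fix $h=\sum_c\lambda_ch^c+\xi\in K$. Put $\mu_j=\max_c\lambda_cR^{e_c(j)}\ge R/N\ge8$. Say that $c$ *leads* block $j$ if $\lambda_cR^{e_c(j)}\ge\mu_j/(2N)$.

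Call a block *contested* if the classifiers $g_c$ of its leaders do not all agree on it. The non-leaders and $\xi$ together contribute at most $\mu_j/2+1<\mu_j$ to any coordinate of block $j$. So on an uncontested block, $\operatorname{sign}(h)$ equals the leaders' common pattern.

**Step 5: Few blocks are contested.** Suppose $c$ leads $j$ and $c'$ leads $j'>j$. Compare each with the other at the block it leads, and multiply the two inequalities:
$$R^{\,e_c(j)+e_{c'}(j')-e_{c'}(j)-e_c(j')}\ge(2N)^{-2}>R^{-1}.$$
The exponent is an integer, so
$$e_c(j')-e_c(j)\le e_{c'}(j')-e_{c'}(j). \tag{4}$$
All values of $r$ lie in $(0,\Lambda/2]$, so (4) forces $\theta(c)\le\theta(c')$. In particular, at most $T-1$ blocks have leaders of more than one type.

Fix a type, and let $J$ be the set of contested blocks all of whose leaders have that type. For $j\in J$, let $c^-_j$ be a leader with the smallest $r_c(j)$, and let $c^+_j$ be any other leader. The leaders do not all use the default, so $j\notin A_{c^-_j}$. Moreover,
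$$j\in A_{c^+_j}\quad\text{or}\quad c^+_j>c^-_j. \tag{5}$$

For $j<j'$ in $J$, apply (4) with $c=c^+_j$ and $c'=c^-_{j'}$. Since $r_{c'}(j')=c'j'$ and $r_{c'}(j)\ge c'j$, we obtain
$$r_c(j')-r_c(j)\le c^-_{j'}\,(j'-j). \tag{6}$$
If $j'\in A_c$, the left side would be at least $(N+1)(j'-j)$. Therefore
$$j'\notin A_{c^+_j}\qquad\text{for all }j<j'\text{ in }J. \tag{7}$$

No index $c$ can serve as $c^+$ at three blocks $j<j'<j''$ of $J$. If it did, (7) would give $j',j''\notin A_c$. Then (6), applied to $j'$ and $j''$, would give $c\le c^-_{j''}$, contradicting (5).

By (7) and property (ii), at most $t-1$ distinct indices serve as $c^+$. Hence $|J|\le2(t-1)$. In total, at most $2Tt\le48L/\varepsilon^3$ blocks are contested.

**Step 6: The risk difference.** Assign to each block the smallest type among its leaders. These types are nondecreasing, so they divide the blocks into at most $T$ intervals.

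On an interval of $a$ blocks of type $q$, the quotas for group $s$ telescope to within $2$ of $q_sn_sa/B$. A classifier that meets all assigned quotas therefore has $|\mathbb{RD}|\le\tau'+4T/m$.

The classifier $\operatorname{sign}(h)$ meets them on every uncontested block. Each contested block changes the risk difference by at most $2(1/B+1/m)\le4/B$. By (3),
$$|\mathbb{RD}(\operatorname{sign}h)|\le\tau'+\frac{16}{\varepsilon^2m}+\frac{384L}{\varepsilon^5m}\le\tau'+\varepsilon\tau\le\tau.\qquad∎$$

## Appendix C: Proof of Theorem 1

Part (a) follows from Theorem 4. We prove the upper and lower bounds in (b) and (c).

### Upper bounds

Order the individuals by repeatedly taking one from a group whose fraction taken so far is smallest. Accepting any initial segment gives $|\mathbb{RD}|\le1/m$, which is at most $\tau$ for large $n$. So the scores that decrease along this order form a strictly feasible safe set. It admits both constant classifiers, which gives $\Pi^\circ_\tau\le1/2$.

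Now let $n=2m$, $\rho<1/2$, and $D(\rho)<D<1/2$. Make each member of the family exactly fair by changing at most $\tau m$ labels. Match the groups uniformly at random and require matched scores to be equal. This set is safe. Its best classifier makes one mistake for each pair with unequal labels.

Consider a labeling with acceptance rate $q$ in both groups. Its number of unequal pairs is distributed as the Hamming distance between two independent Bernoulli$(q)$ strings of length $m$, conditioned on each having $qm$ ones. Since $qm$ is the mode, the conditioning event has probability at least $(m+1)^{-2}$.

Without conditioning, the distance is $\operatorname{Bin}(m,2q(1-q))$, which is dominated by $\operatorname{Bin}(m,1/2)$. Thus
$$\Pr(\text{at least }Dn\text{ unequal pairs})\le(m+1)^2\,2^{-n(1-H(2D))/2}=o(1/N).$$
A union bound gives $\limsup\Pi_\tau(N)\le D(\rho)$.

### Reduction to templates

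Fix $\varepsilon\in(0,1/4)$. By Haussler (1995), a class of VC dimension at most $\nu$ contains an $\varepsilon$-cover, in normalized Hamming distance, of size at most
$$M=e(\nu+1)(2e/\varepsilon)^\nu.$$

A *template* consists of:

- a set $Z$ of individuals;
- a nonempty list $\mathcal P\subseteq\{\pm1\}^Z$ of size at most $M$;
- a partition of the other individuals into pieces of size two or three, with a sign pattern on each piece.

A labeling $y$ *violates* a piece if it equals neither that pattern nor its negative. Let $X(y)$ be the number of violated pieces, and put
$$\Delta(y)=X(y)+\min_{u\in\mathcal P}\operatorname{Ham}(y|_Z,u).$$

Given a safe $K$, choose $Z$ according to the following table. By Theorem 2 and $|w_i|\ge1/(2n)$, the restriction of $\mathcal C(K)$ to $Z$ has VC dimension at most $\nu$.

| Case | $Z$ | $\nu$ |
|---|---|---|
| I: strictly feasible | all individuals | $2\tau n$ |
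| II: general | union of singleton bundles | $12\tau n\lceil\log_2(1/\tau)\rceil^2$ |
| III: equal groups | union of non-neutral bundles | $2\tau n$ |

Let $\mathcal P$ be an $\varepsilon$-cover of this restriction. Split each remaining bundle into pieces, which inherit its pattern. In Case III those bundles have even size, and we use only pairs. The resulting template satisfies
$$\operatorname{Ham}(f,y)\ge\Delta(y)-\varepsilon n\qquad\text{for all }f\in\mathcal C(K)\text{ and all }y. \tag{8}$$

Under the hypothesis for each case, $\ln M=o(n)$ and $\ln M+\ln n=o(\ln N)$. The number of templates is at most $(4n)^n2^{nM}=\exp(N^{o(1)})$.

### Lower bounds

Put $D=1/2$ in Case I and $D=1/4$ in Case II. In Case III, put $D=1/4$ if $\rho=0$, and otherwise fix any $D\in(1/4,D(\rho))$. Call $y$ a *witness* for a template if
$$\Delta(y)\ge(D-2\varepsilon)n\quad\text{and}\quad|\mathbb{RD}(y)|\le\varepsilon.$$
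We claim that a uniform $y\in\{\pm1\}^n$ is a witness with probability at least $N^{\gamma-1}$, for a constant $\gamma>0$ independent of the template.

By Hoeffding's inequality,
$$\min_{u\in\mathcal P}\operatorname{Ham}(y|_Z,u)\ge|Z|/2-\varepsilon n \tag{9}$$
fails with probability at most $Me^{-2\varepsilon^2n}=o(1)$. Also $\mathbb{RD}(y)$ has mean zero and variance $O(1/n)$. This proves the claim in Case I.

Pieces are violated independently, pairs with probability $1/2$ and triples with probability $3/4$. Hence $\mathbb EX=(n-|Z|)/4$, and $X\ge\mathbb EX-\varepsilon n$ with probability $1-o(1)$. This proves the claim in Case II.

In Case III, $X$ is $\operatorname{Bin}((n-|Z|)/2,1/2)$, so $X+|Z|/2$ stochastically dominates $\operatorname{Bin}(n/2,1/2)$. Condition on the set of violated pairs. Then $y|_Z$ is still uniform, and each pair still carries an independent uniform sign. So (9) and $|\mathbb{RD}(y)|\le\varepsilon$ hold with conditional probability $1-o(1)$. The probability of a witness is therefore at least
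$$\tfrac12\Pr\big(\operatorname{Bin}(n/2,1/2)\ge Dn\big).$$
This is at least $1/4$ when $D=1/4$. Otherwise it equals $2^{-n(1-H(2D))/2-o(n)}$, and $(1-H(2D))/2<\rho$. The claim follows.

Draw $N$ independent uniform labelings. A given template has no witness among them with probability at most $\exp(-N^\gamma)$. By a union bound, some draw contains a witness for every template.

Discard the labelings with $|\mathbb{RD}|>\varepsilon$. In each remaining labeling, reject accepted members of the favored group one at a time until it is $\tau$-fair. Each step changes $\mathbb{RD}$ by between $1/n$ and $1/m\le\tau$, so at most $\lceil\varepsilon n\rceil$ steps are needed.

By (8), the resulting family has price at least $D-4\varepsilon-1/n$. Let $n\to\infty$, then $\varepsilon\to0$, and in Case III let $D\to D(\rho)$. ∎

## Appendix D: Proof of Theorem 5

The family $\mathcal F_d$ has VC dimension at most $d$. For fixed $\varepsilon$, it contains an $\varepsilon$-cover of size $e^{O(d)}$. Applying Theorem 4 to this cover proves (a).

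In (b), Sauer's lemma gives $\ln|\mathcal F_d|\le d\ln(en/d)=o(n)$, so the upper bounds follow from Appendix C.

For the lower bounds, let $v$ be a standard Gaussian vector and put $y_i=\operatorname{sign}\langle v,x_i\rangle$. With probability tending to one, the features have three properties:

1. $\max_{i\ne j}|\langle x_i,x_j\rangle|=o(1)$.
2. The matrix with rows $x_i$ has squared operator norm at most $Cn/d$, for an absolute constant $C$.
3. $\Pr_v(y\text{ is not }\tau\text{-fair})=o(1)$.

The first two are standard for $\ln n\ll d\le n$ (Vershynin 2018, Theorems 3.4.6 and 4.6.1). For the third, $y$ is uniform for each fixed $v\neq0$. The probability in question thus has expectation $O(1/(\tau^2n))=o(1)$, and Markov's inequality applies.

Fix such features, a constant $\varepsilon$, and any template from Case I or III. The probability that $y_i\ne y_j$ is the angle between $x_i$ and $x_j$ divided by $\pi$. By property 1,
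$$\mathbb E_vX(y)\ge(n-|Z|)/4-o(n).$$

Let $\psi(a)$ be $a/\varepsilon$ clipped to $[-1,1]$, and let $\chi(a)=\max(1-|a|/\varepsilon,0)$. For $u\in\mathcal P$,
$$\sum_{i\in Z}u_iy_i\le\Phi(v):=\sum_{i\in Z}\big(u_i\psi(\langle v,x_i\rangle)+\chi(\langle v,x_i\rangle)\big).$$
We have $\mathbb E\Phi\le\varepsilon n$. By property 2, the squared Lipschitz constant of $\Phi$ is at most $4Cn^2/(\varepsilon^2d)$. Gaussian concentration gives
$$\Pr(\Phi>2\varepsilon n)\le e^{-\varepsilon^4d/(8C)}.$$

Since $\ln M=O(\tau n)=o(d)$, inequality (9) holds with probability $1-o(1)$. Therefore, uniformly over templates,
$$\mathbb E_v\Delta(y)\ge(n+|Z|)/4-\varepsilon n-o(n).$$
By property 3 and $\Delta\le n$, some $y\in\mathcal F_d$ attains this bound up to $o(n)$. Apply (8), recall that $|Z|=n$ in Case I, and let $\varepsilon\to0$. ∎
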